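# Only the Benchmark's Path Matters: Goal-Oriented Reinforcement Learning in Arbitrarily Changing Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic regret bounds for reinforcement learning with changing transitions depend on the variation of the whole environment. They become vacuous as soon as one state-action pair keeps changing, even if no good policy uses it. We show that only the changes met by the benchmark matter.

Let $\Gamma_\star$ be the path length, over $K$ episodes, of the expected transition counts and costs of the optimal policy. For non-stationary stochastic shortest path with bandit feedback, we give a polynomial-time algorithm with expected dynamic regret $\mathrm{poly}(S,A,T_{\max})\cdot\tilde O(\sqrt{(1+\Gamma_\star)K})$. Here $S$ and $A$ count states and actions, and $T_{\max}$ bounds the hitting time of the optimal policies. The algorithm does not know $\Gamma_\star$, and the variation of costs and transitions off the optimal path is unrestricted.

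For problems with horizon $H$ the bound is $\tilde O(H^4\sqrt{SA(1+\Gamma_\star/H)K})$, which is optimal up to logarithms and powers of $H$. The same algorithm attains the rates $\sqrt{SALK}$ under $L$ changes and $(SA\Delta)^{1/3}K^{2/3}$ under variation $\Delta$. The latter improves to $\sqrt{SA\Delta K}$ when the optimal policy rarely switches. Lower bounds show that neither the costs nor the transitions can be left out of the path length.

## 1 Introduction

In goal-oriented reinforcement learning, a learner repeatedly tries to reach a goal at low cost in an unknown environment. The standard model is the Stochastic Shortest Path (SSP) problem. Chen and Luo (2022) introduced its non-stationary version, in which costs and transitions change between episodes. Performance is measured by *dynamic regret*, the excess cost over the optimal policy of each episode.

They determined the minimax regret when the variations $\Delta_c$ and $\Delta_P$ of the costs and transitions are known. For unknown variations they obtained a bound with extra factors, including one in the number of states. They closed by asking for bounds that depend less on worst-case quantities.

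The variations are themselves worst-case quantities, since each takes a maximum over all state-action pairs. If the traffic on one side street changes every day, then $\Delta_P=\Theta(K)$ and the guarantee is empty, even when the best route is perfectly stable. Online convex optimization has a better theory. There the dynamic regret is $\sqrt{(1+\text{path length of the benchmark})K}$, however much the losses change (Zinkevich, 2003; Zhang et al., 2018).

It is not clear that reinforcement learning admits such a theory. A learner must travel through the unstable parts of the environment to discover the stable parts, and unrestricted transition changes force regret exponential in the horizon (Tian et al., 2021).

We show that it does. The *footprint* of a policy is its vector of expected transition counts and costs. The *path length* of a benchmark sequence is the total $\ell_1$ movement of its footprint. Our contributions are the following.

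- In Section 3 we show that regret of order $\sqrt{\text{path length}\cdot K}$ is unavoidable even when the optimal policy and the costs are fixed. We also show that changes in the benchmark's costs must be counted, although cost changes are free under fixed transitions.
- In Section 5 we give a simple polynomial-time algorithm for horizon $H$. Tuned with $\Gamma$, it has regret $\tilde O(H^4\sqrt{SA(1+\Gamma/H)K})$ against every policy sequence of path length at most $\Gamma$, in **every** sequence of environments (Theorem 2). To our knowledge, this is the first path-length bound for changing transitions that is polynomial in the problem size and has no term for the variation of the environment.
- In Section 6 we remove the tuning for dynamic regret (Theorem 3) and transfer the result to SSP (Theorem 4). The usual bounds in terms of the number of changes or the variation follow, with the optimal dependence on $S$ and $A$ in the leading term.

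Our bounds hold in expectation, and their dependence on the horizon is worse than that of Chen and Luo (2022).

**Techniques.** Restart-based algorithms forget the model and the policy together. Ours forgets the model after a short window of $W$ episodes but keeps the policy. The analysis has three parts.

1. No single environment generates the data of a window. Nevertheless, a leave-one-out argument shows that the model fitted to this data underestimates the learner's own average cost by only $\mathrm{poly}(H)\,SA/W$ in expectation.
2. The comparison with the benchmark involves the fitted model only on the benchmark's path, where it is nearly unbiased. Optimism of order $1/n$ after $n$ samples therefore suffices, in place of the usual $1/\sqrt n$.
3. There are few windows, so the policy needs a step size that does not decay with $K$. We make this safe by penalizing each action for its squared prediction error. A benchmark action inherits large errors from unstable actions in later layers. Penalty weights that grow with the layer make these inherited errors cancel.

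Several tools come from earlier work: per-state exponential weights (Even-Dar et al., 2009), the extended value difference identity (Shani et al., 2020), fixed share (Herbster and Warmuth, 1998), and leave-one-out stability (Bousquet and Elisseeff, 2002). Optimistic weights with a squared correction are due to Steinhardt and Liang (2014), and Chen et al. (2021) exploited the negative term that a larger correction produces. Our layer weights resemble the dilation of Luo et al. (2021).

**Related Work.** Bounds in terms of the variation of the environment appear in Mao et al. (2021), Wei and Luo (2021), and Chen and Luo (2022). Gerogiannis et al. (2026) obtain optimal piecewise-stationary bounds under reachability and separation assumptions. They also report a gap in the analysis of Wei and Luo (2021), which our proofs do not use.

Bounds in terms of the movement of the benchmark are known for fixed transitions (Fei et al., 2020; Zhao et al., 2022). Zhong et al. (2021) allow changing transitions but also pay for their global variation. For bandits, it suffices to count switches of the best arm (Abbasi-Yadkori et al., 2022; Suk and Kpotufe, 2022).

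For static regret with changing transitions, Jin et al. (2023) pay for the total deviation from one kernel, maximized over state-action pairs. Schlisselberg et al. (2026) pay exponentially in the number of adversarial layers. Tian et al. (2021) and Appel and Kosoy (2025) compete with a worst-case value, which covers the case of zero path length. The former obtain $K^{2/3}$ regret, and the latter obtain $\sqrt K$ regret without an efficient algorithm. In stationary problems, Agarwal et al. (2020) measure misspecification under the benchmark's distribution, which is close in spirit to our measure.

## 2 Preliminaries

An instance has a set $\mathcal S$ of $S$ states, a set of $A$ actions, an initial state $s_{\rm init}$, a goal $g\notin\mathcal S$, and $K\ge2$ episodes. We write $x=(s,a)$ for a state-action pair. Playing $x$ in episode $k$ produces a fresh random outcome: a cost in $[0,1]$ with mean $c_k(x)$, and a next state with law $P_k(\cdot|x)$. These laws are fixed in advance and unknown. The learner observes only its own outcomes. Each episode runs from $s_{\rm init}$ to $g$.

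**Learning Objective.** Let $V_k^\pi$ be the expected cost of policy $\pi$ from $s_{\rm init}$ in episode $k$. Let $\pi^\star_k$ be a stationary policy that is optimal from every state among the policies that reach the goal, and let $V_k^\star=V_k^{\pi_k^\star}$. We assume a known bound $T_{\max}\ge1$ on the expected hitting time of every $\pi^\star_k$ from every state. If $C_k$ is the learner's cost in episode $k$, the dynamic regret is
$$R_K=\sum_{k=1}^K(C_k-V_k^\star).$$

**Path Length.** Let $q_k^\pi(x)$ be the expected number of visits to $x$ under $\pi$ in episode $k$. The footprint $\phi_k(\pi)$ has one block for each pair $x$, namely
$$\big(\,q_k^\pi(x)P_k(\cdot|x),\ \ q_k^\pi(x)c_k(x)\,\big).$$
The path length of a sequence of policies $u=(u_1,\dots,u_K)$ is
$$\Gamma(u)=\sum_{k<K}\|\phi_{k+1}(u_{k+1})-\phi_k(u_k)\|_1 .$$
Pairs that the benchmark does not visit contribute nothing. We set $\Gamma_\star=\Gamma(\pi^\star)$, and we let $\Gamma_{\max}$ be the largest value of this quantity over all initial states.

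For comparison, define
$$\Delta_c=\sum_k\|c_{k+1}-c_k\|_\infty,\qquad \Delta_P=\sum_k\max_x\|P_{k+1}(\cdot|x)-P_k(\cdot|x)\|_1 .$$
Let $L$ be one plus the number of changes of the environment, and $L_\star$ one plus the number of changes of $\pi_k^\star$.

**Finite-Horizon Instances.** In a finite-horizon instance the states form layers $\mathcal S_1=\{s_{\rm init}\},\mathcal S_2,\dots,\mathcal S_H$. Each step moves to the next layer, and layer $H$ leads to $g$. In this case $S$ bounds the size of one layer, so there are $N\le SAH$ pairs. Policies may be randomized. We write
$$\gamma(u)=\Gamma(u)/H,\qquad G(u)=\sum_k(V_k^{u_k}-V_k^\star),\qquad \Delta=\Delta_c+H\Delta_P .$$

Any two footprints are within distance $4H$, and their distance bounds the difference of the corresponding values. Suppose the costs move by $\delta_c$ and the transitions by $\delta_P$. The distribution of a fixed policy in layer $h$ then moves by at most $(h-1)\delta_P$, so its footprint moves by at most $H(\delta_c+H\delta_P)$. Hence
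$$\gamma(u)\le 4\,\#\{k:u_{k+1}\ne u_k\}+\Delta. \tag{1}$$

**Other Notations.** We write $(PV)(x)=\sum_{s'}P(s'|x)V(s')$ and $q(s)=\sum_aq(s,a)$. We also write $\langle\pi,f\rangle(s)=\sum_a\pi(a|s)f(s,a)$. All value functions vanish at $g$. The notation $\tilde O$ hides logarithmic factors.

## 3 Lower Bounds

The basic lower bound is known. Domingues et al. (2021, Theorem 9) consider stationary instances with $S=3+(A^d-1)/(A-1)\ge6$, $H\ge3d$ and $K\ge HSA$. They show that every learner has regret $\Omega(\sqrt{H^3SAK})$ on one of them. Concatenating $L\le K/(HSA)$ such instances gives $\gamma(\pi^\star)\le4(L-1)$ and regret $\Omega(\sqrt{H^3SALK})$. Thus the rate $\sqrt{SA(1+\gamma)K}$ cannot be improved.

That construction changes the optimal policy. One might hope that the other two sources of path length, the benchmark's transitions and costs, could be ignored. Neither can.

**Theorem 1.** *For every learner, the following finite-horizon instances exist. In each, one policy $\pi$ is optimal from $s_{\rm init}$ in all episodes.*

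*(a) For every $n$ dividing $K$: an instance with $S=3$, $A,H=O(\log K)$, a fixed cost function, and $\gamma(\pi)\le\bar\gamma:=2K/n^2$, on which $\mathbb E R_K\ge\sqrt{\bar\gamma K}/25$.*

*(b) For every even $A\ge4$ and $K=A^j/2$: an instance with $S=2$ and $H=j+1$, in which the transitions of the pairs used by $\pi$ never change, and on which $\mathbb ER_K\ge K^{1-2/\log_2A}/4$.*

The proof is in Appendix A. In part (b), the unstable actions lead the learner away from a state exactly when that state is cheap. Arbitrary costs on the path are therefore incompatible with arbitrary transitions off the path.

## 4 Basic Framework: Finite-Horizon Approximation

Following Cohen et al. (2021) and the two-phase scheme of Chen and Luo (2022), we run a finite-horizon learner at the start of each episode. If it misses the goal, a *rescue routine* finishes the episode. We say that the routine has cost $(F,F_0)$ if, on every fixed list of $n$ calls with at most one call per episode, it takes at most $Fn+F_0$ steps in expectation. We assume $F\ge T_{\max}$.

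Let $H_0=\lceil2T_{\max}\rceil\lceil\log_2(FK)\rceil$. The *unrolled instance* has horizon $H=2H_0$. Its first $H_0$ steps follow the SSP, with $g$ absorbing and free. Its last $H_0$ steps are fictitious: the state stays fixed and, unless it is $g$, pays $F/H_0$ per step. All costs are divided by $\kappa=\max\{1,F/H_0\}$.

**Lemma 1.** *Let $\mathring R_K$ be the dynamic regret of the finite-horizon learner on the unrolled instance. Then $\mathbb ER_K\le\kappa\,\mathbb E\mathring R_K+F_0+1$. On the unrolled instance, the SSP-optimal policies satisfy $G(\pi^\star)\le1$ and $\gamma(\pi^\star)\le9\Gamma_\star$.*

**Lemma 2.** *There are polynomial-time rescue routines, which need no knowledge of the non-stationarity, with the following costs:*

*(a) $F=\tilde O(T_{\max}^3S^2A)$ and $F_0=0$;*

*(b) $F=O(T_{\max})$ and $F_0=\mathrm{poly}(S,A,T_{\max})\cdot\tilde O(1+\min\{\Gamma_{\max},\Delta_P\})$.*

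Both lemmas are proved in Appendix B. We now turn to finite-horizon instances.

## 5 A Simple Algorithm with Path-Length Regret

Algorithm 1 divides the episodes into windows of length $W$ and plays one policy per window. From each episode it records a single step $(x,c,s')$, taken from a uniformly random layer. Let $n_m(x)$ be the number of records at $x$ in window $m$. These records define the backup operator
$$(\mathcal T_mV)(x)=\frac1{n_m(x)+1}\sum_{\text{records }(x,c,s')\text{ of window }m}\big(1+c+V(s')\big).$$
We set $n_0=0$ and $\mathcal T_0=0$. Adding $1$ to every cost shifts the value of every policy by $H$. Together with the extra $1$ in the denominator, it supplies all the optimism we need.

> **Algorithm 1: Policy Optimization with Prediction Penalties**
>
> **Parameters:** window length $W$, $\ \eta=1/(512H^4)$, $\ \lambda_h=4\eta H\big((1+1/H)^h-1\big)$.
>
> **Initialize:** $p_1(\cdot|s)$ is uniform for every $s$.
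>
> **For** $m=1,2,\dots$:
>
> 1. *Predict.* For $h=H,\dots,1$, set on layer $h$
> $$Q_m=\mathcal T_{m-1}V_m,\qquad \pi_m(a|s)\propto p_m(a|s)e^{-\eta Q_m(s,a)},\qquad V_m=\langle\pi_m,Q_m\rangle .$$
> 2. *Play.* Follow $\pi_m$ for $W$ episodes and record one random step from each.
> 3. *Evaluate.* For $h=H,\dots,1$, set on layer $h$
> $$\hat Q_m=\mathcal T_m\hat V_m,\qquad \hat V_m=\langle\pi_m,\hat Q_m\rangle,\qquad D_m=\hat Q_m-Q_m .$$
> 4. *Update.* For every $h$ and $s\in\mathcal S_h$, set
> $$\tilde p_{m+1}(a|s)\propto\pi_m(a|s)\,e^{-\eta(D_m(s,a)+\lambda_hD_m(s,a)^2)},\qquad p_{m+1}=\big(1-\tfrac1K\big)\tilde p_{m+1}+\tfrac1{AK}.$$

Steps 1, 3 and 4 take $O(W+N)$ arithmetic operations per window. For $w>0$, let $\mathfrak A(w)$ denote Algorithm 1 with $W=\lceil w\sqrt{SA}/H\rceil$. Define
$$\rho=C\,H^4\sqrt{SA}\,\ln(AK),$$
where $C$ is a sufficiently large universal constant.

**Theorem 2.** *Consider any finite-horizon instance with $n\le K$ episodes, and any sequence of policies $u$. Then $\mathfrak A(w)$ ensures*
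$$\mathbb E\sum_{k=1}^n\big(C_k-V_k^{u_k}\big)\le\rho\Big(w\big(1+\gamma(u)\big)+\frac nw\Big).$$
*In particular, $w=\sqrt{K/(1+\gamma)}$ gives regret at most $2\rho\sqrt{(1+\gamma)K}$ against every $u$ with $\gamma(u)\le\gamma$.*

The benchmark need not be optimal. Its transitions may also drift by a constant amount while the regret remains of order $\sqrt K$.

**Technical Highlights.** The proof in Appendix C compares both the learner and the benchmark with the fitted value $\hat V_m(s_{\rm init})$. The comparison with the learner uses no stationarity at all.

**Lemma 3.** *For every complete window $m$,*
$$\mathbb E\sum_{k\in\text{window }m}\big(H+V_k^{\pi_m}-\hat V_m(s_{\rm init})\big)\le4H^2N .$$

The comparison with the benchmark uses only the benchmark's own path.

**Lemma 4.** *Let $k_m$ be the first episode of window $m$. Summing over the complete windows,*
$$\mathbb E\sum_m\big(\hat V_m(s_{\rm init})-H-V_{k_m}^{u_{k_m}}\big)=O\big(H^4\ln(AK)\,(H+\Gamma(u))\big).$$

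The first bound does not grow with the length of the window, and the second does not grow with the number of windows. Balancing them gives the square-root rate.

## 6 Learning without Knowing the Path Length

Algorithm 2 runs a *leader* tuned to a guess $\ell$ of the path length. On randomly chosen dyadic intervals $\{i2^j+1,\dots,(i+1)2^j\}$, it compares the leader with fresh *challengers*. It doubles the guess when many challengers win.

Random tests at multiple scales go back to Auer et al. (2019) and Wei and Luo (2021). For adversarial bandits, Zhang (2026) likewise raises a learning rate when subroutines outperform a main learner. Our version needs only the expected regret bound of Theorem 2, because the expected dynamic regret of each episode is nonnegative.

> **Algorithm 2: Leader and Challengers**
>
> Use $\iota=\lfloor\log_2K\rfloor+2$ *tracks*: one for the leader, and one for each length $2^j\le K$. Assign each episode to an independent, uniformly random track.
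>
> **For** stages $\ell=1,2,4,\dots$:
>
> 1. Set $w=\sqrt{K/\ell}$ and start a new leader $\mathfrak A(w)$ on its track.
> 2. When a dyadic interval $I\subseteq\{1,\dots,K\}$ with $|I|\le w^2$ begins, start a challenger $\mathfrak A(\sqrt{|I|})$ with probability $\sqrt{|I|}/w$. It runs during $I$ on the track for length $|I|$.
> 3. Let $Z_I$ be the total cost on the leader's track minus that on the challenger's track since $I$ began. Dismiss the challenger as soon as $Z_I<-10\rho\sqrt{|I|}$. It *wins* if it completes $I$ with $Z_I\ge2\rho\sqrt{|I|}$.
> 4. On a challenger track that is idle, play the leader's current policy and discard the data.
> 5. Once at least $16\iota\ell$ challengers have won, dismiss all challengers and end the stage.

**Theorem 3.** *On every finite-horizon instance, Algorithm 2 ensures*
$$\mathbb ER_K=O(\iota^3)\cdot\inf_u\Big\{G(u)+\rho\sqrt{(1+\gamma(u))K}\Big\}.$$

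Different choices of $u$ give the known rates together with two new ones.

**Corollary 1.** *Let $\Lambda=\min\{\gamma(\pi^\star),\,L,\,L_\star+\Delta\}$. Algorithm 2 ensures*
$$\mathbb ER_K=\tilde O\Big(\min\Big\{H^4\sqrt{SA(1+\Lambda)K},\ \ H^4\sqrt{SAK}+H^3(SA\Delta)^{1/3}K^{2/3}\Big\}\Big).$$

The term $\gamma(\pi^\star)$ can be zero while $L$ and $\Delta$ are linear in $K$. The term $L_\star+\Delta$ shows that the exponent $2/3$ arises only when drift makes the optimal policy switch often.

Combining Algorithm 2 with Section 4 gives our result for SSP.

**Theorem 4.** *For non-stationary SSP, let $\Delta=\Delta_c+T_{\max}\Delta_P$ and $\Lambda=\min\{\Gamma_\star,\,L,\,L_\star+\Delta\}$, and set*
$$U=\min\Big\{T_{\max}^4\sqrt{SA(1+\Lambda)K},\ \ T_{\max}^4\sqrt{SAK}+T_{\max}^3(SA\Delta)^{1/3}K^{2/3}\Big\}.$$
*Each of the following bounds is achieved by a polynomial-time algorithm that knows only $S$, $A$, $K$ and $T_{\max}$:*

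*(a) $\mathbb ER_K=\tilde O(T_{\max}^2S^2A\cdot U)$;*

*(b) $\mathbb ER_K=\tilde O(U)+\mathrm{poly}(S,A,T_{\max})\cdot\tilde O(1+\min\{\Gamma_{\max},\Delta_P\})$.*

Part (a) needs no stability away from the optimal trajectories that start at $s_{\rm init}$. In part (b), the leading term scales as $\sqrt{SA}$ or $(SA)^{1/3}$. The corresponding factors in Theorem 6 of Chen and Luo (2022) are $S\sqrt A$ and $(S^2A)^{1/3}$. The proofs for this section are in Appendix D.

## 7 Conclusion

Up to factors of the horizon, the difficulty of non-stationary tabular reinforcement learning is controlled by how far the benchmark's footprint moves. The rest of the environment may change in every episode. The optimal rate in the path length is attainable in polynomial time and without tuning.

Our finite-horizon upper and lower bounds differ by a factor $H^{5/2}$, and closing this gap is open. So are high-probability bounds, environments that react to the learner, and extensions to function approximation.

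## Appendix A: Omitted Details in Section 3

We draw each instance at random before the interaction begins. A lower bound on the average regret then holds for some fixed instance.

### A.1 Proof of Theorem 1(a)

We encode a parity in the transitions, an idea used for computational hardness by Abbasi-Yadkori et al. (2013).

Let $j=\lceil\log_2(8K)\rceil$, $A=2j$ and $H=j+2$. Each layer after the first contains states $0$ and $1$ and a free absorbing sink. The first step leads to state $0$ with probability $1/n$, and to the sink otherwise. The next $j$ layers form a *lock*: in its $h$-th layer, action $a$ adds a bit $b_{h,a}$ to the state modulo 2. The last layer charges $1$ in state $1$. All other costs are zero.

Draw a uniformly random action word $z=(z_1,\dots,z_j)$. Divide the episodes into periods of length $n$. In each period, draw $b$ independently and uniformly subject to $\sum_hb_{h,z_h}=0\pmod2$. The policy $\pi$ that plays $z$ has cost zero, so it is always optimal. Between periods its footprint moves by at most $2H/n$. Thus $\gamma(\pi)\le2K/n^2$.

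Compare this with a null experiment in which $b$ is unconstrained. The two runs can be coupled to agree until, within one period, the learner has tried $z_h$ in every layer $h$ of the lock.

In the null experiment, $z$ is independent of the run. A period has more than $j$ entries into the lock with probability at most $1/(j+1)!\le2^{-j}$. If it has at most $j$ entries, the actions tried cover $z$ with probability at most $(j/A)^j=2^{-j}$. The coupling therefore fails with probability at most $2K2^{-j}\le1/4$.

In the null experiment, the first passage through the lock in a period ends in a uniformly random state. So each period has positive cost with probability at least $(1-1/e)/2>0.31$. In the real experiment this probability is at least $0.06$. Hence
$$\mathbb ER_K\ge0.06\,K/n\ge\sqrt{\bar\gamma K}/25. \qquad∎$$

### A.2 Proof of Theorem 1(b)

Each layer has a chain state and an absorbing sink, and the learner starts on the chain. Draw a uniform word $z$ of length $j$. For each episode, draw independent fair bits $b_1,\dots,b_j$.

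In layer $h\le j$, action $z_h$ stays on the chain with probability $1/2$. Every other action stays on the chain exactly when $b_h=1$. Only the last layer has costs. It charges $1$, except that the chain state is free when $b=0$.

The policy that plays $z$ is always optimal, and its transitions never change. Averaged over $b$, its cost is $1-4^{-j}$. Every other word costs $1$.

Within an episode, the learner's behavior amounts to choosing a possibly random word in advance. Every word other than $z$ produces the same law of observations: independent fair coins for staying on the chain, and a final cost of $1$. The probability of ever choosing $z$ is therefore at most $K/A^j=1/2$. Hence
$$\mathbb ER_K\ge K4^{-j}/2\ge K^{1-2/\log_2A}/4. \qquad∎$$

## Appendix B: Omitted Details in Section 4

### B.1 Proof of Lemma 1

Write $\mathring V$ for values in the unrolled instance. By Markov's inequality, $\pi_k^\star$ reaches $g$ within $\lceil2T_{\max}\rceil$ steps from any state with probability at least $1/2$. It thus fails to reach $g$ within $H_0$ steps with probability at most $1/(FK)$.

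The optimal SSP value of every state is at most $T_{\max}\le F$. Backward induction with the Bellman inequality shows that every policy has $\kappa\mathring V^\pi_k\ge V_k^\star$. Together,
$$V_k^\star\le\kappa\mathring V_k^\star\le\kappa\mathring V_k^{\pi_k^\star}\le V_k^\star+1/K .$$
This gives $G(\pi^\star)\le1$. The calls to the rescue routine do not depend on its randomness, and the unrolled instance charges $F$ for each call before scaling. The regret bound follows.

For the path length, write the part of the SSP footprint $\phi_k=\phi_k(\pi_k^\star)$ at state $s$ as $\phi_k(s)=q_k(s)\nu_k(s)$, where
$$\nu_k(s)=\big(\pi_k^\star(a|s)P_k(\cdot|s,a),\ \pi_k^\star(a|s)c_k(s,a)\big)_a .$$
We have $\|\nu_k(s)\|_1\le2$ and $|q_{k+1}(s)-q_k(s)|\le\|\phi_{k+1}(s)-\phi_k(s)\|_1$. Therefore
$$d:=\sum_sq_k(s)\|\nu_{k+1}(s)-\nu_k(s)\|_1\le3\|\phi_{k+1}-\phi_k\|_1 .$$

Let $\mu_h$ and $\mu'_h$ be the state distributions in layer $h$ for episodes $k$ and $k+1$. The benchmark plays a fixed action at $g$ and in the fictitious layers. For $h\le H_0$,
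$$\|\mu'_{h+1}-\mu_{h+1}\|_1\le\|\mu'_h-\mu_h\|_1+\sum_{s\in\mathcal S}\mu_h(s)\|\nu_{k+1}(s)-\nu_k(s)\|_1 .$$
Since $\sum_{h\le H_0}\mu_h(s)\le q_k(s)$, the distributions differ by at most $d$ in every layer. The footprint of each layer therefore moves by at most $2d+d$. Summing over layers and episodes gives $\gamma(\pi^\star)\le9\Gamma_\star$. ∎

### B.2 Proof of Lemma 2

**(a)** We run R-max (Brafman and Tennenholtz, 2002) from scratch within the episode. Let $H_1=\lceil2T_{\max}\rceil$. A pair becomes *known* after $r=O(SH_1^2\ln(2SA))$ visits, at which point its empirical transition law is frozen. By Hoeffding's inequality and a union bound, all frozen laws have $\ell_1$ error at most $1/(8H_1)$ with probability at least $3/4$.

Proceed in phases of $H_1$ steps. In each phase, maximize the empirical probability of reaching $g$ or playing an unknown pair. Under $\pi^\star_k$ this event has true probability at least $1/2$. While the frozen laws are accurate, it thus has probability at least $1/4$ under the chosen policy.

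The event can occur in at most $SAr+1$ phases. So the expected number of phases before reaching $g$ or freezing an inaccurate law is at most $4(SAr+1)$. By Markov's inequality, a trial of $16(SAr+1)$ phases reaches $g$ with probability at least $1/2$. Repeating fresh trials proves (a).

**(b)** This part uses Theorem 2, whose proof does not depend on this appendix. Let $H_1=\lceil8T_{\max}\rceil$ and $J=\lceil\log_2K\rceil$. Make up to $J$ attempts of $H_1$ steps each, and then fall back on routine (a).

For each attempt number $j$ and starting state $s$, keep a separate copy of $\mathfrak A(4\rho)$ with horizon $H_1+1$. Its only cost is $1$ for ending away from $g$. The calls to the copies at level $j$ are determined by the lower levels. Theorem 2 therefore applies conditionally on those levels.

Two benchmarks fail each attempt with probability at most $1/4$.

- The first is $\pi^\star$. The argument of Appendix B.1 gives $\gamma\le9\Gamma_{\max}$.
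- The second keeps a policy $\pi^\star_k$ until the transition variation since episode $k$ exceeds $1/(8H_1)$, and then takes the current optimal policy. It switches at most $8H_1\Delta_P$ times, so (1) gives $\gamma=O(H_1\Delta_P)$.

Passing to a subsequence of episodes does not increase path length. Let $\gamma$ be the smaller of the two bounds, and let $Y=4S\rho^2(1+\gamma)$. If $n_j$ calls need a $j$-th attempt, then summing Theorem 2 over starting states gives
$$\mathbb En_{j+1}\le\tfrac14\mathbb En_j+\tfrac14\mathbb En_j+Y .$$
Hence $\mathbb En_j\le2^{1-j}n+2Y$. In expectation there are at most $2n+2JY$ attempts and at most $1+2Y$ calls to routine (a). This proves (b) with $F=2H_1$. ∎

## Appendix C: Omitted Details in Section 5

By backward induction, $Q_m$, $V_m$, $\hat Q_m$ and $\hat V_m$ lie in $[0,2(H-h+1)]$ on layer $h$. Every backup target $1+c+V(s')$ therefore lies in $[1,2H]$, and $|D_m|\le2H$. The penalty weights satisfy
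$$\lambda_1=4\eta,\qquad \lambda_{h+1}-4\eta=(1+1/H)\lambda_h,\qquad \lambda_h\le7\eta H\quad(h\le H). \tag{2}$$

### C.1 Proof of Lemma 3

Condition on the history before the window and drop the index $m$. The policy $\pi$ is then fixed, and the records $(x_k,\hat c_k,s_k')$ of different episodes are independent. Let $y_k=1+\hat c_k+\hat V(s'_k)$.

Let $\hat Q^{-k}$ and $\hat V^{-k}$ be the results of Step 3 with record $k$ deleted. They are independent of episode $k$ and satisfy $\hat V^{-k}=\langle\pi,\hat Q^{-k}\rangle$. Condition on them, and sum
$$1+\text{cost}+\hat V^{-k}(\text{next state})-\hat Q^{-k}(\text{pair})$$
over the $H$ steps of episode $k$. The expectation telescopes to $H+V_k^\pi-\hat V^{-k}(s_{\rm init})$.

The record is a uniformly random one of these steps. Deleting it does not affect later layers, so $\hat V^{-k}(s'_k)=\hat V(s'_k)$. Thus
$$H+V_k^\pi=\mathbb E\Big[\hat V^{-k}(s_{\rm init})+H\big(y_k-\hat Q^{-k}(x_k)\big)\Big]. \tag{3}$$

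Fix a pair $x$ with $n=n(x)\ge1$ records, and let $\Sigma=\sum_{k:x_k=x}y_k$. For these $k$ we have $\hat Q^{-k}(x)=(\Sigma-y_k)/n$. Hence
$$\sum_{k:x_k=x}\big(y_k-\hat Q^{-k}(x)\big)=\frac\Sigma n\le2H,\qquad |\hat Q(x)-\hat Q^{-k}(x)|=\frac{|y_k-\hat Q^{-k}(x)|}{n+1}\le\frac{2H}{n+1}.$$
The backups in earlier layers are non-expansive in the maximum norm. So $|\hat V^{-k}(s_{\rm init})-\hat V(s_{\rm init})|\le2H/(n+1)$ as well.

Sum (3) over the window and group the records by pair. The total error is at most $2H^2N+2HN\le4H^2N$. ∎

### C.2 Proof of Lemma 4

Fix a window $m$. In Steps 1 to 3 below, $u$, $q$, $c$ and $P$ denote the benchmark policy, its visit probabilities, the costs and the transitions in episode $k_m$. None of these is random. Define
$$\mathcal TV=1+c+PV,\qquad \xi=\mathcal T_m\hat V_m-\mathcal T\hat V_m,\qquad \xi'=\mathcal T_{m-1}V_m-\mathcal TV_m .$$

**Step 1: one state.** Fix $s\in\mathcal S_h$, and let $z=D_m+\lambda_hD_m^2$. By (2), $|z|\le2|D_m|$ and $\eta|z|\le1$. Let $Z_1$ and $Z_2$ be the normalizing constants of $\pi_m(\cdot|s)$ and $\tilde p_{m+1}(\cdot|s)$. Then
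$$\ln\frac{\tilde p_{m+1}}{p_m}=-\eta\big(\hat Q_m+\lambda_hD_m^2\big)-\ln Z_1-\ln Z_2 .$$
The first constant satisfies
$$-\ln Z_1=\eta\langle\pi_m,Q_m\rangle+\mathrm{KL}(\pi_m\|p_m)\ge\eta\langle\pi_m,Q_m\rangle .$$
Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, the second satisfies
$$-\ln Z_2\ge\eta\langle\pi_m,z\rangle-4\eta^2\langle\pi_m,D_m^2\rangle .$$
Averaging the first identity over $u(\cdot|s)$ gives
$$\langle\pi_m-u,\hat Q_m\rangle\le\frac1\eta\Big\langle u,\ln\frac{\tilde p_{m+1}}{p_m}\Big\rangle+\lambda_h\langle u,D_m^2\rangle-(\lambda_h-4\eta)\langle\pi_m,D_m^2\rangle. \tag{4}$$

**Step 2: cancellation across layers.** At every state,
$$\hat V_m=\langle\pi_m-u,\hat Q_m\rangle+\langle u,\ \xi+1+c+P\hat V_m\rangle .$$
Multiply by $q(s)$, sum over states, and use $\sum_xq(x)P(s'|x)=q(s')$. This gives
$$\hat V_m(s_{\rm init})-H-V^u_{k_m}=\sum_sq(s)\langle\pi_m-u,\hat Q_m\rangle(s)+\sum_xq(x)\xi(x). \tag{5}$$

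By definition, $D_m=P(\hat V_m-V_m)+\xi-\xi'$ and $\hat V_m-V_m=\langle\pi_m,D_m\rangle$. Young's and Jensen's inequalities give
$$D_m^2\le(1+1/H)\,P\langle\pi_m,D_m^2\rangle+4H(\xi^2+\xi'^2).$$
Multiply by $\lambda_hq(x)$ and sum over the pairs of layer $h$. By (2), the first term on the right becomes
$$(\lambda_{h+1}-4\eta)\sum_{s'\in\mathcal S_{h+1}}q(s')\langle\pi_m,D_m^2\rangle(s'),$$
and it is zero when $h=H$. This cancels exactly against the negative term of (4) in layer $h+1$.

Also $4H\lambda_h\le28\eta H^2\le1/(18H^2)$. Substituting (4) into (5), and writing $p(x)=p(a|s)$, we obtain
$$\hat V_m(s_{\rm init})-H-V^u_{k_m}\le\sum_xq(x)\left[\frac1\eta\ln\frac{\tilde p_{m+1}(x)}{p_m(x)}+\xi(x)+\frac{\xi(x)^2+\xi'(x)^2}{18H^2}\right]. \tag{6}$$

**Step 3: estimation errors.** Fix a pair $x$ in layer $h$, and let
$$\epsilon_m(x)=\max_{k\in\text{windows }m-1,\,m}\Big(|c_k(x)-c(x)|+\|P_k(\cdot|x)-P(\cdot|x)\|_1\Big).$$

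Condition on the history before window $m$, on the pair recorded in each of its episodes, and on its recorded outcomes in layers after $h$. This fixes both $\hat V_m$ and $V_{m+1}$ on layer $h+1$, because the computations in a layer use only the data of that layer and later ones. Each episode supplies one record. So the outcomes recorded at $x$ remain independent, each with the law of its own episode.

Write $n=n_m(x)$, and let $y_1,\dots,y_n$ be the backup targets at $x$. With $v=(\mathcal T\hat V_m)(x)\in[1,2H]$,
$$\xi(x)=\frac{\sum_i(y_i-v)-v}{n+1}.$$
Each $y_i$ has variance at most $H^2$. Its mean is within $d=\min\{2H,H\epsilon_m(x)\}$ of $v$. Conditionally, therefore,
$$\mathbb E\,\xi(x)\le H\epsilon_m(x)-\frac1{n+1},$$
$$\mathbb E\,\xi(x)^2\le\frac{nH^2}{(n+1)^2}+2d^2+\frac{8H^2}{(n+1)^2}\le\frac{9H^2}{n+1}+4H^2\epsilon_m(x).$$

The same conditioning in window $m-1$ fixes $V_m$ on layer $h+1$. It gives the same second-moment bound for $\xi'(x)$, with $n=n_{m-1}(x)$. For $m=1$ that bound is immediate from $|\xi'|\le2H$. Combining the three bounds,
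$$\mathbb E\left[\xi(x)+\frac{\xi(x)^2+\xi'(x)^2}{18H^2}\right]\le2H\epsilon_m(x)+\frac12\,\mathbb E\left[\frac1{n_{m-1}(x)+1}-\frac1{n_m(x)+1}\right]. \tag{7}$$

**Step 4: summing over windows.** From now on $u$ is the whole benchmark sequence, and $q_k=q_k^{u_k}$. Define
$$\Phi_m(x)=\frac1\eta\ln\frac1{p_m(x)}+\frac1{2(n_{m-1}(x)+1)}\ \in[0,\bar\Phi],\qquad\bar\Phi=\frac{\ln(AK)}\eta+1 .$$
Since $\ln(\tilde p_{m+1}/p_{m+1})\le2/K$, inequalities (6) and (7) give
$$\mathbb E\hat V_m(s_{\rm init})-H-V_{k_m}^{u_{k_m}}\le\sum_xq_{k_m}(x)\Big(\mathbb E[\Phi_m(x)-\Phi_{m+1}(x)]+2H\epsilon_m(x)\Big)+\frac{2H}{\eta K}.$$

Let $\phi_k(x)$ be the block of $\phi_k(u_k)$ at $x$. Its transition entries sum to $q_k(x)$, so $|q_k(x)-q_{k'}(x)|\le\|\phi_k(x)-\phi_{k'}(x)\|_1$. Summation by parts bounds the total of the $\Phi$ terms by
$$\bar\Phi\Big(\|q_{k_1}\|_1+\sum_m\|q_{k_{m+1}}-q_{k_m}\|_1\Big)\le\bar\Phi\,(H+\Gamma(u)).$$

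For the $\epsilon$ terms, the triangle inequality gives
$$q_{k'}(x)\Big(|c_k(x)-c_{k'}(x)|+\|P_k(\cdot|x)-P_{k'}(\cdot|x)\|_1\Big)\le\|\phi_k(x)-\phi_{k'}(x)\|_1+2|q_k(x)-q_{k'}(x)| .$$
So $q_{k_m}(x)\epsilon_m(x)$ is at most three times the movement of the block $\phi_k(x)$ during windows $m-1$ and $m$. Consequently $\sum_{m,x}q_{k_m}(x)\epsilon_m(x)\le6\Gamma(u)$.

There are at most $K$ windows. The sum in the lemma is thus at most
$$\bar\Phi\,(H+\Gamma(u))+12H\Gamma(u)+2H/\eta=O\big(H^4\ln(AK)(H+\Gamma(u))\big). \qquad∎$$

### C.3 Proof of Theorem 2

If $w\sqrt{SA}<H$, then $\rho n/w\ge Hn$ and the claim is trivial. Otherwise $w\sqrt{SA}/H\le W\le2w\sqrt{SA}/H$.

An incomplete last window contributes at most $HW$. Replacing each $V_k^{u_k}$ by the benchmark's value at the start of its window changes the total by at most $W\Gamma(u)$. Add Lemma 3 over the at most $n/W$ complete windows to $W$ times Lemma 4. The expected regret is at most
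$$\frac{4H^3SAn}W+O\big(WH^5\ln(AK)(1+\gamma(u))\big).$$
Substituting the bounds on $W$ proves the theorem. ∎

## Appendix D: Omitted Details in Section 6

### D.1 Proof of Theorem 3

Fix $u$, and write $G=G(u)$ and $\gamma=\gamma(u)$. Let $G(I)$ and $\gamma(I)$ be their restrictions to an interval $I$. Let $\mathrm{gap}_k(\pi)=V_k^\pi-V_k^\star\in[0,H]$. The expected regret equals the expected sum of the gaps of the policies played.

A stage with $\ell>K$ has no challengers and never ends, so there are at most $\iota$ stages. Such a stage has regret at most $HK\le\rho\sqrt{\ell K}$.

Now fix a stage with $\ell\le K$ and condition on the history before it. Below, $I$ ranges over the dyadic intervals of length at most $w^2$ that begin no earlier than the stage. Note that $w\ell=K/w=\sqrt{\ell K}$.

For the analysis, let the leader continue to episode $K$. Simulate a challenger for every $I$ on its track, whether or not it is started, and without dismissal. The actual run uses prefixes of these runs. Given the track assignment, the leader, the challengers and the starting coins are mutually independent. Theorem 2 applies to each run, since passing to a subsequence increases neither $G$ nor $\gamma$.

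Let $R(I)$ be the sum of the leader's gaps on its track during $I$. Let $R'(I)$ be the corresponding sum for the challenger of $I$.

**Step 1: observed costs reflect gaps.** As $I$ proceeds, $Z_I-(R-R')$ is a martingale with increments at most $H$ in absolute value. Indeed, the two tracks are equally likely, and on either one the cost minus the gap has conditional mean $V^\star_k$.

Let $\mathcal E$ be the event that
$$|Z_I-(R-R')|\le\rho\sqrt{|I|}$$
on every prefix of every $I$. By the maximal Azuma inequality and a union bound over at most $2K$ intervals, $\Pr(\mathcal E)\ge1-K^{-5}$. The complement of $\mathcal E$ contributes at most $H$ to the expected regret and at most $1$ to any expected count of intervals.

**Step 2: the regret of one stage.** Let $J$ be the set of episodes in the stage. Call $I$ *heavy* if $R(I)\ge11\rho\sqrt{|I|}$. A single episode is never heavy.

Partition $J$ into at most $2\ell+2\iota$ dyadic intervals of length at most $w^2$. Split heavy pieces in half until no piece is heavy. Every final piece is an initial piece or half of a heavy interval. By the Cauchy–Schwarz inequality,
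$$R(J)\le11\rho\Big(\sqrt{(2\ell+2\iota)K}+\sqrt2\sum_{\text{heavy }I\subseteq J}\sqrt{|I|}\Big). \tag{8}$$

Call $I$ *easy* if $\gamma(I)\le1$ and $G(I)\le\rho\sqrt{|I|}$. Among the intervals of length $n$, at most $\min\{\gamma,K/n\}\le\sqrt{\gamma K/n}$ violate the first condition. At most $G/(\rho\sqrt n)$ violate the second. Hence
$$\sum_{I\text{ not easy}}\sqrt{|I|}\le\iota\big(\sqrt{\gamma K}+G/\rho\big). \tag{9}$$

For an easy $I$, Theorem 2 gives $\mathbb ER'(I)\le4\rho\sqrt{|I|}$ under every track assignment. Since $R'(I)\ge0$, we have $R'(I)\le8\rho\sqrt{|I|}$ with probability at least $1/2$.

Suppose this inequality holds, $I\subseteq J$ is heavy, its challenger is started, and $\mathcal E$ occurs. Then $Z_I$ never falls below $-9\rho\sqrt{|I|}$ and ends at $2\rho\sqrt{|I|}$ or more. So the challenger wins.

The event that $I\subseteq J$ and $I$ is heavy depends only on the tracks, the leader, and the coins and challengers of intervals that end strictly before $I$ does. Given the tracks, it is independent of the coin and challenger of $I$. A stage contains at most $16\iota\ell+\iota$ wins. Therefore
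$$\mathbb E\sum_{\text{easy, heavy }I\subseteq J}\frac{\sqrt{|I|}}{2w}\le16\iota\ell+\iota+1. \tag{10}$$
Combining (8), (9) and (10) gives $\mathbb ER(J)=O\big(\iota\,(G+\rho\sqrt{(\ell+\gamma)K})\big)$.

It remains to bound the regret on the other tracks. The track of an episode is independent of the past, so the idle tracks have expected regret at most $\iota\,\mathbb ER(J)$.

On $\mathcal E$, the dismissal rule limits the regret of a started challenger to $R(I\cap J)+12\rho\sqrt{|I|}$. There are at most $K/n$ intervals of length $n$, and each is started with probability $\sqrt n/w$. The challengers thus have expected regret at most $\iota\,\mathbb ER(J)+12\iota\rho K/w+H$.

The expected regret of the stage is therefore
$$O\Big(\iota^2\big(G+\rho\sqrt{(\ell+\gamma)K}\big)\Big). \tag{11}$$

**Step 3: large guesses are rarely doubled.** Let $\ell^\star=\max\{1+\gamma,\ G^2/(\rho^2K)\}$, and suppose $\ell\ge\ell^\star$. By Theorem 2, the leader's expected regret up to episode $K$ is at most
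$$G+\rho\big(w(1+\gamma)+K/w\big)\le3\rho w\ell .$$
On $\mathcal E$, a win on $I$ requires $R(I)\ge\rho\sqrt{|I|}$. The expected number of wins is thus at most
$$1+\sum_I\frac{\sqrt{|I|}}w\cdot\frac{\mathbb ER(I)}{\rho\sqrt{|I|}}\le1+3\iota\ell\le4\iota\ell .$$
By Markov's inequality, the guess is doubled with probability at most $1/4$.

It follows that the sum of $\sqrt\ell$ over the stages that occur has expectation $O(\sqrt{\ell^\star})$. Also $\rho\sqrt{\ell^\star K}\le G+\rho\sqrt{(1+\gamma)K}$. Summing (11) over at most $\iota$ stages proves the theorem. ∎

### D.2 Proof of Corollary 1

The choice $u=\pi^\star$ has $G(u)=0$, and (1) gives $\gamma(u)\le4L_\star+\Delta$. Choosing one optimal policy for each stationary period gives $G(u)=0$ and $\gamma(u)\le4L$. This proves the first bound.

For the second, we show that $\mathbb ER_K=\tilde O\big(\rho\sqrt K+(\rho^2H\Delta)^{1/3}K^{2/3}\big)$. The case $\Delta=0$ is covered by the first bound. We may also assume $\rho^2\Delta\le H^2K$, since otherwise the claimed bound exceeds $HK$.

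Divide the episodes into blocks of length
$$n=\min\big\{K,\ \lceil(\rho K/(H\Delta))^{2/3}\rceil\big\}.$$
In each block, let $u$ be the optimal policy of its first episode. The value of any fixed policy moves by at most $H$ times the variation within the block, so $G(u)\le2nH\Delta$. By (1), $\gamma(u)\le4K/n+\Delta$. Theorem 3 gives
$$\mathbb ER_K=\tilde O\big(nH\Delta+\rho K/\sqrt n+\rho\sqrt{\Delta K}\big).$$
The first two terms have the claimed order by the choice of $n$. The third is at most $(\rho^2H\Delta)^{1/3}K^{2/3}$ because $\rho^2\Delta\le H^2K$. ∎

### D.3 Proof of Theorem 4

Run Algorithm 2 on the unrolled instance. It has horizon $\tilde O(T_{\max})$ and at most $S+1$ states per layer. Its variations and number of changes are at most those of the SSP. Corollary 1 therefore gives the bounds in terms of $L$ and in terms of $\Delta$ alone.

By Lemma 1 and (1), the SSP-optimal policies satisfy $G\le1$ and $\gamma=\tilde O(\min\{\Gamma_\star,L_\star+\Delta\})$. Theorem 3 gives the remaining bounds, so $\mathbb E\mathring R_K=\tilde O(U)$.

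Lemma 1 now yields $\mathbb ER_K\le\tilde O(\kappa U)+F_0$. The routine of Lemma 2(a) has $\kappa=\tilde O(T_{\max}^2S^2A)$ and $F_0=0$, which proves (a). The routine of Lemma 2(b) has $\kappa=O(1)$, which proves (b). ∎
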